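# Minimax Parallelism Testing under Unknown Stationary Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parallelism of two mean curves is usually tested from measurements whose autocorrelation is unknown. We determine what this ignorance costs. The model has $s\ge 6$ subjects in two equal groups, $n$ equally spaced time points, and a group difference of Sobolev smoothness $m$. The errors are independent copies of a stationary Gaussian sequence whose spectral measure is arbitrary, apart from a polynomial bound on the variance. We construct a Wald type test with finite-sample level whose distinguishable rate, for every such spectrum, is within a factor of order $(\log n)^m$ of the minimax rate for known covariance. If variances up to $n^5$ are allowed, this factor is unavoidable, even with $N$ additional time points, as long as $s(N+1)\le cn/\log^3 n$. If instead $s\gg n/(N+1)+\log n$, and the covariance eigenvalues are also polynomially bounded below, the factor is at most $\sqrt2+o(1)$, at the expense of an $o(1)$ increase in the error probabilities. A corresponding statement then holds for every hypothesis about the group difference. Along the way we show that $\{(n/(N+1)+\log n)/s\}^{1/2}$, when below one, is the minimax rate for estimating a polynomially conditioned Toeplitz covariance in relative operator norm.

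**Keywords:** adaptation, minimax optimality, parallelism test, prewhitening, stationary process, Toeplitz covariance, Wald test

## 1. Introduction

In time course experiments and functional neuroimaging, one often asks whether a treatment changes the shape of a mean curve or only its level. Xing et al. (2020) formulated this as a test of the interaction in a smoothing spline ANOVA (SSANOVA) model and obtained the minimax distinguishable rate $n^{-2m/(4m+1)}$. Their theory assumes independent errors, and they examine autocorrelation only by simulation. Yet successive measurements on one subject are rarely independent, and their dependence is rarely known.

Several lines of work bear on this problem. Cho and Liu (2026) test individual effects in higher order SSANOVA models, and Mostafaiy and Dawood (2026) obtain Sobolev separation rates for longitudinal mean functions. Fan and Lin (1998) and Degras et al. (2012) compare curves under short range dependence. Efficient regression with an estimated spectrum goes back to Hannan (1963) and requires a regular spectral density. Without restrictions of this kind, the usual autocorrelation robust tests can lose control of size or power (Preinerstorfer and Pötscher, 2016). On the minimax side, Laurent et al. (2012) treat independent coordinates with known unequal variances. Blanchard and Fermanian (2021) treat an unknown covariance, with no smoothness constraint on the mean.

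These results leave open whether a single test can match, for *every* stationary noise, the best test that knows the noise. We study this question in the model

$$Y_{ij}=f(x_i,z_j)+\epsilon_{ij},\qquad x_i=i/n,\quad i=1,\dots,n+N,\quad j=1,\dots,s. \tag{1}$$

Here $z_j\in\{0,1\}$ is the group label, $s\ge6$ is even, and the groups have equal size. The error vectors of the subjects are independent copies of a centered stationary Gaussian sequence. The window of interest is $[0,1]$, and $0\le N\le n$ counts additional time points recorded after it. The usual design has $N=0$. With $g=f(\cdot,1)-f(\cdot,0)$, the hypothesis of parallelism is

$$H_0:\ g\text{ is constant}.$$

**Example 1.** *Long memory.* Slow drift produces a spectral density that is unbounded at zero, where a smooth signal has most of its energy.

**Example 2.** *Physiological noise.* Heartbeat and respiration add nearly periodic components to an imaging signal. The spectral measure may then have sharp peaks or atoms at unknown frequencies, and the covariance matrix is badly conditioned.

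Our benchmark is an oracle that knows the covariance and sees the first $n$ time points. The *price* of unknown autocorrelation is the best attainable worst-case ratio of a test's distinguishable rate to the oracle's. We find two regimes.

1. If $s(N+1)\le cn/\log^3n$ and the variance is at most $n^A$ for a fixed $A\ge5$, the price is of exact order $(\log n)^m$ (Corollary 5). It is attained by a statistic with a Cauchy null distribution.
2. If $s\gg n/(N+1)+\log n$ and the covariance eigenvalues lie between fixed powers of $n$, the price is at most $\sqrt2+o(1)$, up to an $o(1)$ change in the error probabilities (Theorem 8).

Thus, with no additional time points, nearly $n$ subjects are needed to compete with the oracle. If the recording is lengthened by a fraction $1/\log n$, slightly more than $\log n$ subjects suffice.

The second regime is not specific to parallelism. There, any hypothesis about the group difference can be tested asymptotically as well as if the covariance were known and multiplied by $2+o(1)$. The main ingredient is a sharp rate for estimating a Toeplitz covariance in *relative* operator norm (Theorem 6). The bounds of Cai et al. (2013) and Eldar et al. (2020) concern the absolute operator norm, and converting them loses a factor equal to the condition number. The unstructured sample covariance has relative accuracy but needs order $n$ replicates (Reed et al., 1974). Our bound depends on the condition number only through its logarithm. To our knowledge, this rate and the two regimes above are new.

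Section 2 fixes notation, and Section 3 gives the lower bounds. Section 4 constructs the Wald type test. Section 5 treats prewhitening and the second regime. Section 6 states what remains open, and the Appendix contains the proofs.

## 2. Background

### 2.1. Spectral Measures and Smoothness

By Herglotz's theorem there is a finite measure $\mu$ on $[0,\pi n]$ such that

$$\operatorname{Cov}(\epsilon_{ij},\epsilon_{i'j})=\int\cos\{\lambda(x_i-x_{i'})\}\,\mu(d\lambda).$$

Let $\sigma^2$ be its total mass and $\Sigma$ the covariance matrix of the first $n$ errors. For fixed $A\ge0$ put

$$\mathcal M_A=\{\mu:\sigma^2\le n^A\},\qquad \mathcal M_A^+=\{\mu\in\mathcal M_A:\Sigma\succeq n^{-A}I\}.$$

We measure nonparallelism on an interval $I$ by $[g]_I=\inf_{c\in\mathbb R}\|g-c\|_{L_2(I)}$, and write $[g]=[g]_{[0,1]}$. This equals $\sqrt2$ times the norm of the SSANOVA interaction. For an integer $m\ge1$, the difference $g$ belongs to

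$$\mathcal G=\Big\{g:\ [g]\le1,\ \int_0^{1+N/n}(g^{(m)})^2\le1\Big\}.$$

The curve $f(\cdot,0)$ is unrestricted. We fix $\alpha\in(0,1/4]$ and allow randomized tests. Constants $c,C>0$ depend at most on $m,A,\alpha$. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L_2[0,1]$ norm, and $\|\cdot\|_F$ the Frobenius norm. We write $\|G\|_n^2=n^{-1}\sum_{i\le n}G(x_i)^2$ and $\mathrm i=\sqrt{-1}$.

### 2.2. Contrasts

Let $\mathbf g=(g(x_i))_i$. An orthogonal transformation of the subjects turns the data into

$$D=\tfrac{\sqrt s}{2}\,\mathbf g+\xi_0,\qquad \xi_1,\dots,\xi_{s-2},\qquad \tfrac{\sqrt s}{2}\{f(x_i,0)+f(x_i,1)\}_i+\xi_{s-1}.$$

The $\xi_j$ are independent copies of the error vector. The vector $D$ is the scaled difference of group means, and $\xi_1,\dots,\xi_{s-2}$ are observable within-group residuals. In all lower bounds we take $f(\cdot,1)=-f(\cdot,0)=g/2$.

### 2.3. Gaussian Inequalities

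We use the following facts, together with the inequalities of Pinsker, Fano and Varshamov–Gilbert (Tsybakov, 2009).

- **(F1)** If $X\not\equiv0$ is a polynomial of degree at most two in a Gaussian vector, then $P\{|X|\le t(EX^2)^{1/2}\}\le C\sqrt t$ (Carbery and Wright, 2001).
- **(F2)** Let $z\ge r$. With probability at least $1-2e^{-z}$, the second moment matrix of $q$ independent standard Gaussian vectors in $\mathbb R^r$ is within $C(\sqrt{z/q}+z/q)$ of $I$ in operator norm (Vershynin, 2018, Theorem 4.6.1).
- **(F3)** The Kullback–Leibler divergence of $N(0,I+E)$ from $N(0,I)$ is at most $\|E\|_F^2$ when $\|E\|\le1/2$. The total variation distance between $N(u,I)$ and $N(0,I)$ is at most $\|u\|$.

## 3. Minimax Principle under Stationary Errors

The *distinguishable rate* $d(\psi,\mu)$ of a test $\psi$ is the infimum of those $d$ such that $\psi$ has power at least $1-\alpha$ whenever $g\in\mathcal G$ and $[g]\ge d$. The *oracle rate* $d^*(\mu)$ is the infimum of $d(\psi,\mu)$ over tests that use the first $n$ time points and have level $\alpha$ under $\mu$. For a class $\mathcal M$, define

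$$\operatorname{Price}(\mathcal M)=\inf_\psi\ \sup_{\mu\in\mathcal M}\frac{d(\psi,\mu)}{d^*(\mu)}.$$

Here $\psi$ may use all $n+N$ time points and must have level $\alpha$ throughout $\mathcal M$.

### 3.1. Known Covariance

Define

$$v_l=\int_{[l-1,l)}\min(1,\lambda^2)\,\mu(d\lambda),\qquad V_k=\Big(\sum_{l\le k}v_l^2\Big)^{1/2}.$$

The *critical frequency* $k_\mu$ is the smallest integer $k\in[1,n]$ with $V_k\ge sk^{-2m}$, and is $n$ if there is none. This is the balance found by Laurent et al. (2012) for independent coordinates, with binned spectral masses in place of variances.

**Theorem 1.** *Let $n\ge2$ and let $\mu$ be any spectral measure. For every test of level $\alpha$ under $\mu$, there is $g\in\mathcal G$ with $[g]_{[1/4,3/4]}\ge ck_\mu^{-m}$ at which the power is below $3/4$. In particular, $d^*(\mu)\ge ck_\mu^{-m}$.*

For example, let $s$ be fixed and let the error sequence have spectral density of order $|\omega|^{-2\vartheta}$ on $[-\pi,\pi]$. Then $v_l\asymp n^{2\vartheta-1}l^{-2\vartheta}$, so

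$$k_\mu^{-m}\asymp\begin{cases}n^{-2m(1-2\vartheta)/(4m+1-4\vartheta)},&0\le\vartheta<1/4,\\ n^{-(1-2\vartheta)/2},&1/4<\vartheta<1/2.\end{cases}$$

The case $\vartheta=0$ is the rate of Xing et al. (2020).

### 3.2. Unknown Covariance

**Theorem 2.** *Put $k=\lfloor n/\{2000(N+1)\}\rfloor$. Suppose that $n$ is sufficiently large and $s\log^3n\le ck$. Then there are a family $\mathcal F$ of spectral measures and a function $g\in\mathcal G$ such that:*

*(a) every $\mu\in\mathcal F$ satisfies $\Sigma\succeq k^{-2m}I$, $\ \sigma^2\le Cn^{3/2}s^3k^{2-2m}$ and $d^*(\mu)\le Ck^{-m}$;*

*(b) $[g]\ge c(\log n/k)^m$;*

*(c) every test of level $\alpha$ throughout $\mathcal F$ has power at most $1/2$ against $g$ for some $\mu\in\mathcal F$.*

The noise in $\mathcal F$ consists of order $k$ sinusoids that almost repeat after one unit of time, plus weak white noise. The oracle projects the sinusoids out. If their frequencies are slightly uncertain, the mismatch between the two ends of the window can imitate a smooth signal. Each subject supplies only about $\log n$ usable equations for the frequencies, so the residuals cannot expose the imitation.

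## 4. Wald Type Parallelism Test

### 4.1. The Statistic and Its Null Distribution

The test in this section uses the first $n$ time points. Let $M=\lceil(A+2m)\log_2n\rceil$, and let $\mathcal K$ be the set of powers of two in $[100M,n]$. For $k\in\mathcal K$ put $b=\lceil4\pi n/k\rceil$ and

$$Q(\omega)=\Big|\frac1b\sum_{t=0}^{b-1}e^{\mathrm it\omega}\Big|^2,\qquad H_k=\sum_{r>M/2}\binom Mr Q^r(1-Q)^{M-r}.$$

This is a Fejér filter sharpened in the manner of Kaiser and Hamming (1977). Its frequency response $H_k$ is a trigonometric polynomial of degree at most $M(b-1)$.

Define a linear map $F_k$ as follows. Apply the filter, retain the coordinates $Mb\le i\le n-Mb$, subtract their average, and divide by $\sqrt n$.

Say that $k$ *passes* if $|\langle F_k\xi_1,F_k\xi_2\rangle|\le Ksk^{-2m}$, where $K=K(m,A,\alpha)$ is a large constant. Let $\hat k$ be the largest element of $\mathcal K$ that passes together with all smaller ones. If there is none, accept $H_0$. Otherwise put

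$$U=\|F_{\hat k}D\|^2-\|F_{\hat k}\xi_3\|^2,\qquad U'=2\langle F_{\hat k}D,F_{\hat k}\xi_3\rangle .$$

The test $\psi_W$ rejects when $U>\cot(\pi\alpha)|U'|$.

**Theorem 3.** *The test $\psi_W$ has level $\alpha$ for every $n$ and $\mu$. Under $H_0$, conditionally on any value of $\hat k$ with $F_{\hat k}\Sigma F_{\hat k}^T\ne0$, the ratio $U/|U'|$ is standard Cauchy.*

This is a finite-sample Wilks phenomenon: the null law involves neither the common trend nor the covariance. It comes from rotational invariance, as do the exact tests of Läuter (1996).

### 4.2. Upper Bound of the Distinguishable Rate

**Theorem 4.** *Let $n\ge2$ and $\mu\in\mathcal M_A$.*

*(a) If $k_\mu>200M$ and $w=30M/k_\mu$, then $\psi_W$ has power at least $1-\alpha$ at every $g\in\mathcal G$ with $[g]_{[w,1-w]}\ge Ck_\mu^{-m}$.*

*(b) In all cases, $d(\psi_W,\mu)\le C(\log n)^mk_\mu^{-m}$.*

In part (a), $[w,1-w]$ contains $[1/4,3/4]$. By Theorem 1, $k_\mu^{-m}$ is therefore the exact minimax order for nonparallelism on $[w,1-w]$, whether or not $\mu$ is known. On the whole window, Theorems 1, 2 and 4 give the following.

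**Corollary 5.** *Let $n$ be sufficiently large and $6\le s\le cn/\{(N+1)\log^3n\}$. If $A\ge5$, then*

$$\operatorname{Price}(\mathcal M_A)\asymp(\log n)^m .$$

*The same holds for $\mathcal M_A^+$ if $A\ge\max(5,2m)$. It holds for the class $\mathcal M_0$ of errors with variance at most one if $m\ge2$, $N=0$ and $s\le n^{1/7}$.*

## 5. Prewhitening with Additional Time Points

### 5.1. Relative Estimation of the Covariance

Given $q$ independent error vectors of length $n+N$, let $\xi_j^{(t)}$ consist of coordinates $t+1,\dots,t+n$ of $\xi_j$. Define

$$\hat\Sigma=\frac1q\sum_{j=1}^q\sum_{t=0}^Nw_t\,\xi_j^{(t)}\xi_j^{(t)T},\qquad w_t\propto(t+1)(N+1-t),\quad\sum_tw_t=1 .$$

This is a weighted form of the spatial smoothing estimator of Shan et al. (1985).

**Theorem 6.** *(a) Let $n\ge2$, let $\Sigma$ have condition number $\kappa<\infty$, and put $r=n/(N+1)+\log(n\kappa)$. If $q\ge r$, then with probability at least $1-1/n$,*

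$$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\sqrt{r/q}.$$

*(b) Let $n$ be sufficiently large. For every estimator based on the same data, there is a stationary Gaussian law with $\kappa\le n^2$ under which, with probability at least $1/2$, this error is at least*

$$c\min\Big\{1,\sqrt{\frac{n/(N+1)+\log n}{q}}\Big\}.$$

*The constants in both parts are absolute.*

### 5.2. Transferring an Arbitrary Test

Relative accuracy does not by itself justify substituting $\hat\Sigma$ into a test. The laws $N(0,\Sigma)$ and $N(0,\hat\Sigma)$ can still be nearly singular with respect to each other. We remove the remaining error by using residuals as imaginary noise. This device comes from the measurement error literature (Stefanski, 1989; Stefanski and Cook, 1995), and its variance is controlled by the isometry of Bargmann (1961).

Let $\varphi_S$ be the $N(0,S)$ density, extended analytically to $\mathbb C^n$.

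**Lemma 7.** *Let $S\succ0$ satisfy $S\succeq2\Sigma$. For a test $\phi:\mathbb R^n\to[0,1]$, put $\Phi(z)=\int\phi(y)\varphi_S(y-z)\,dy$. Let $D\sim N(\theta,\Sigma)$ and $\xi_1,\dots,\xi_q\sim N(0,\Sigma)$ be independent. Let $\psi$ be the truncation to $[0,1]$ of $q^{-1}\sum_j\operatorname{Re}\Phi(D+\mathrm i\xi_j)$. Then*

$$|E\psi-\Phi(\theta)|\le q^{-1/2}\qquad\text{for every }\theta\in\mathbb R^n.$$

So $\psi$ reproduces the whole power function that $\phi$ would have under covariance $S$, with an error that does not depend on the dimension.

**Theorem 8.** *Put $\varepsilon=C\{(n/(N+1)+\log n)/s\}^{1/2}$ and $\delta=C(s^{-1/2}+n^{-1})$, and assume $\varepsilon\le1/10$.*

*(a) Let $\Theta_0,\Theta_1\subset\mathbb R^n$ be any null and alternative sets for $(g(x_i))_{i\le n}$. There is one test that, for every $\mu\in\mathcal M_A^+$, has size at most $\alpha+\delta$ and power at least $\pi^*-\delta$ throughout $\Theta_1$. Here $\pi^*$ is the maximin power at level $\alpha$ from the first $n$ time points when the error covariance is known and equal to $(2+6\varepsilon)\Sigma$.*

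*(b) There is one test of parallelism that, for every $\mu\in\mathcal M_A^+$, has size at most $\alpha+\delta$ and power at least $1-\alpha-\delta$ at every $g\in\mathcal G$ with*

$$[g]\ge(1+\varepsilon)\sqrt{2+6\varepsilon}\;d^*(\mu).$$

## 6. Discussion

Subjects and additional time points can be traded for one another, and the relevant resource is the product $s(N+1)$. Our results do not determine the price between the ranges of Corollary 5 and Theorem 8. We also do not know whether the constant $\sqrt2$ can be replaced by one.

The test $\psi_W$ and the estimator $\hat\Sigma$ are computable in polynomial time. We make no such claim for the general tests of Theorem 8, and the numerical constants in $\psi_W$ have not been tuned for practice. The proofs use Gaussian errors, equal spacing and a covariance common to all subjects.

## Appendix A. Proof of Main Results

### A.1. Proof of Theorem 1

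If $k_\mu=n$, take $g=cn^{-m}\sin(2\pi nx)$, which vanishes at every design point. Now let $k=k_\mu<n$, so that $V_k\ge sk^{-2m}$. Write $t=x-1/2$. For $l\le k$ with $v_l>0$, define

$$\phi_l(x)=v_l^{-1}\int_{[l-1,l)}\min(1,\lambda)\sin(\lambda t)\,\mu(d\lambda).$$

Each $\phi_l$ is odd about $1/2$ and bounded by one on $[0,1]$, and $|\phi_l^{(m)}|\le l^m$ everywhere.

The norm of $\phi_l$ in $L_2[1/4,3/4]$ is at least $0.05$. For $l=1$ this follows from $|\phi_1|\ge|t|/2$, since $t/2$ has norm between $0.05$ and $0.06$. For $l\ge2$ we have $|\phi_l-\sin(at)|\le|t|/2$ with $a=l-1/2\ge3/2$, and the squared norm of $\sin(at)$ is $1/4-\sin(a/2)/(2a)\ge0.15^2$.

Represent $\xi_0(x)=\int\cos(\lambda t)\,dW+\int\sin(\lambda t)\,dW'$, where $W,W'$ are independent white noises with intensity $\mu$. The variables $\gamma_l'=v_l^{-1/2}\int_{[l-1,l)}\min(1,\lambda)\,dW'$ are independent standard normals. Regressing on them gives $\xi_0=\sum_l\sqrt{v_l}\,\gamma_l'\phi_l+\xi'$, with $\xi'$ independent of the $\gamma'_l$.

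Draw $g=\sum_la_l\gamma_l\phi_l$, where the $\gamma_l$ are new independent standard normals and $a_l=c_0k^{-m}v_l/V_k$. Adding $\sqrt s\,\mathbf g/2$ multiplies the variance of the $l$th coefficient by $1+u_l$, where $u_l=sa_l^2/(4v_l)$. We have

$$\sum_lu_l^2=\frac{c_0^4s^2k^{-4m}}{16V_k^2}\le c_0^4 .$$

By (F3), for small $c_0$ the mixture is within $0.1$ of the null law in total variation. The average power is thus at most $0.35$.

Also $E[g]^2\le c_0^2$ and $E\int_0^2(g^{(m)})^2\le2c_0^2$. Hence $g\in\mathcal G$ with probability at least $0.9$ for small $c_0$. By oddness, $[g]^2_{[1/4,3/4]}$ is a Gaussian quadratic form with mean at least $(0.05c_0)^2k^{-2m}$. By (F1), it exceeds $ck^{-2m}$ with probability at least $0.9$. If the power were at least $3/4$ whenever both events occur, the average power would be at least $0.6$, a contradiction. ∎

### A.2. Proof of Theorem 2

#### A.2.1. Preliminary

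Let $\Lambda=\{k,\dots,400k\}$, $\Lambda'=\{2k,\dots,3k\}$, $e_l(x)=e^{2\pi\mathrm ilx}$ and $h=N/n$. Then $400k\le n/5$ and $kh\le1/2000$. For $\beta\in\mathbb C^\Lambda$ put $B_\beta=\operatorname{Re}\sum_l\beta_le_l$, so that $\|B_\beta\|^2=\|B_\beta\|_n^2=\|\beta\|^2/2$. Let $\mathcal W$ be the space of these functions.

For $\beta$ supported on $\Lambda'$, write

$$xB_\beta(x)=B_{\mathcal C\beta}(x)+O_\beta(x),\qquad x\in\mathbb R,$$

where $B_{\mathcal C\beta}$ is the $L_2[0,1]$ projection of the left side on $\mathcal W$. The map $\mathcal C$ is real linear with norm at most one. The Fourier coefficients of $O_\beta$ on $[0,1]$ vanish for $j\in\pm\Lambda$, and otherwise equal

$$\hat O_\beta(j)=\frac1{4\pi\mathrm i}\sum_l\Big(\frac{\beta_l}{l-j}-\frac{\bar\beta_l}{l+j}\Big). \tag{2}$$

Moreover,

$$O_\beta(1+y)=O_\beta(y)+B_\beta(y). \tag{3}$$

The first lemma finds a smooth signal of the form $O_\beta$.

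**Lemma 9.** *There is $\beta^*$ supported on $\Lambda'$ such that $g=O_{\beta^*}\in\mathcal G$, $\ [g]\ge c(\log n/k)^m$ and $\|\beta^*\|_1\le n^{1/30}k^{1/2-m}$.*

**Proof.** Let $p$ be the largest odd integer below $c_1\log n$, with $c_1$ small, and put $\ell=(m+1)p$. Let $l_t=2k+t\lfloor k/(2\ell)\rfloor$ for $1\le t\le2\ell$. With $u=z/k$ and $T_p$ the Chebyshev polynomial, define

$$F(z)=\Big(\frac{T_p(u)}{pu}\Big)^{m+1}\frac{(1-u^2)^\ell}{\prod_{t=1}^{2\ell}(1-z^2/l_t^2)} .$$

We use $|T_p(\sin y)|=|\sin py|$, the inequality $1-u^2\le(1-u^2/4)^2$, and $|T_p(u)|\le(2|u|)^p$ for $|u|\ge1$. For real $z$ they give

$$\begin{aligned}|F(z)|&\le\min\{1,(p|u|)^{-m-1}\}&&\text{if }|u|\le1,\\ |F(z)|&\ge c&&\text{if }|u|\le1/(2p),\\ |F(z)|&\le(2|u|)^\ell|u|^{2\ell}(10/u^2)^{2\ell}=(200/|u|)^\ell&&\text{if }|u|\ge400.\end{aligned} \tag{4}$$

The function $F$ is even, has simple poles and vanishes at infinity. Hence $F(z)=\sum_lb_l\{(l-z)^{-1}+(l+z)^{-1}\}$, with real $b_l$ supported on the points $l_t$. Since $|1-l_t^2/l_{t'}^2|\ge|t-t'|/(12\ell)$,

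$$\prod_{t'\ne t}|1-l_t^2/l_{t'}^2|\ge\frac{(t-1)!\,(2\ell-t)!}{(12\ell)^{2\ell-1}}\ge c^\ell .$$

Computing residues gives $\|b\|_1\le kC^\ell$.

Take $\beta=4\pi\mathrm ib$. By (2), $\hat O_\beta(j)=F(j)$ for $j\notin\pm\Lambda$. Parseval's identity and (4) yield

$$[O_\beta]^2\asymp k/p,\qquad \|O_\beta^{(m)}\|^2\le C(k/p)^{2m+1}+C4^{-\ell}k^{2m+1}\le C(k/p)^{2m+1}.$$

It remains to treat $[1,1+h]$. The decay $F(z)=O(z^{-\ell})$ forces $\sum_lb_ll^r=0$ for odd $r\le\ell-2$. So all derivatives of $B_\beta(y)=-4\pi\sum_lb_l\sin(2\pi ly)$ of order at most $\ell-2$ vanish at zero. Taylor's formula gives $|B_\beta^{(m)}|\le k^{m+1}C^\ell/(\ell-1-m)!$ on $[0,h]$. By (3), the integral of $(O_\beta^{(m)})^2$ over $[0,1+h]$ is also at most $C(k/p)^{2m+1}$.

Set $\beta^*=c(k/p)^{-m-1/2}\beta$. Then $g\in\mathcal G$, $[g]\asymp(p/k)^m$ and $\|\beta^*\|_1\le C^\ell k^{1/2-m}$. Choose $c_1$ so that $C^\ell\le n^{1/30}$. ∎

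Let $R=\lceil4\log n\rceil$. Let $\Pi$ be the orthogonal projection of $\mathbb C^{\Lambda'}$ on the polynomials in $l$ of degree below $R$. Let $Z_0,\dots,Z_{s-1}\in\mathbb C^\Lambda$ have independent standard normal real and imaginary parts. Write $\odot$ for the coordinatewise product.

**Lemma 10.** *(a) If $\Pi\beta=0$, then $\sup_{[0,1+h]}|O_\beta|\le C3^{-R}\|\beta\|_1$.*

*(b) $\max_l\Pi_{ll}\le CR^2/k$.*

*(c) Define the real linear map $\mathcal L:\mathbb R^{\Lambda'}\to(\operatorname{range}\Pi)^s$ by $\mathcal L\Delta=(\Pi(\mathrm i\Delta\odot Z_j))_j$. Then $\mathcal L\mathcal L^*\succeq I/2$ with probability tending to one.*

**Proof.** (a) Put $l_0=5k/2$. For $j\notin\pm\Lambda$ we have $|l_0\pm j|\ge3k/2$, while $|l-l_0|\le k/2$ on $\Lambda'$. Expand each fraction in (2) in powers of $l-l_0$. The first $R$ terms sum to zero over $l$, so

$$|\hat O_\beta(j)|\le C3^{-R}\|\beta\|_1\sum_\pm k(l_0\pm j)^{-2}.$$

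Summing over $j$ proves the bound on $[0,1]$. Expanding $e^{2\pi\mathrm i(l-l_0)y}$ in the same way gives $|B_\beta(y)|\le(\pi kh)^R\|\beta\|_1$ on $[0,h]$. Now use (3).

(b) By Markov's inequality for derivatives, a real polynomial of degree below $R$ on $[2k,3k]$ has at least half its maximum modulus on an interval of length $k/(4R^2)$. Its squared maximum is therefore at most $CR^2/k$ times its sum of squares over $\Lambda'$.

(c) Fix a unit vector $u=(u_j)$ in the target space. The coordinates $(\mathcal L^*u)_l=\sum_j\operatorname{Re}(\mathrm iZ_{jl}\bar u_{jl})$ are independent centered Gaussians. Their variances sum to one and, by (b), are at most $CR^2/k$. Bernstein's inequality gives $P(|\|\mathcal L^*u\|^2-1|>1/4)\le2e^{-ck/R^2}$. A $1/4$-net of the unit sphere has at most $9^{2sR}$ points. Since $sR^3/k$ is small, a union bound gives $\|\mathcal L\mathcal L^*-I\|\le1/2$ with probability tending to one. ∎

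#### A.2.2. The Family and the Oracle

Put

$$\Gamma=n^{1/20},\qquad\eta=(\Gamma^3s\sqrt{kn})^{-1},\qquad a=\Gamma^2\sqrt s\,k^{-m}/\eta .$$

For $\zeta\in\mathbb R^{\Lambda'}$, extended by zero to $\Lambda$, consider the stationary errors

$$\xi_j(x)=a\operatorname{Re}\sum_{l\in\Lambda}Z_{jl}\,e_l(x)e^{\mathrm i\eta\zeta_lx}+k^{-m}W_j(x), \tag{5}$$

where the $W_j$ are independent standard white noises on the design. Let $\mathcal F$ consist of their spectral measures for $\|\zeta\|\le2\sqrt k$. Then $\Sigma\succeq k^{-2m}I$ and $\sigma^2\le Ca^2k=Cn^{3/2}s^3k^{2-2m}$. Take $g$ from Lemma 9, which gives part (b).

Let $\mathcal W_\zeta$ be the span of the sinusoids in (5). The oracle rejects when the $\|\cdot\|_n$-distance from $D$ to $\mathcal W_\zeta$ plus the constants exceeds $2k^{-m}$. On the event $\|W_0\|_n\le2$, whose probability tends to one, it accepts under $H_0$.

Now let $\tilde g\in\mathcal G$ satisfy $[\tilde g]\ge C_2k^{-m}$, and let $G$ be $\tilde g$ minus any constant. The interpolation inequality $\|G'\|\le C(t\|G\|+t^{1-m}\|G^{(m)}\|)$ holds for $t\ge1$. Taking $t=C_2^{-1/m}k$ gives $\|G'\|\le\tau k\|G\|$, where $\tau$ is as small as we wish if $C_2$ is large. Consequently

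$$\|G\|_n\ge\|G\|-\|G'\|/n\ge0.9\|G\|,\qquad \sup_{[0,1]}G^2\le(1+2\tau k)\|G\|^2 .$$

Any $B\in\mathcal W$ can be written $B(x_i)=n\{u(x_i)-u(x_{i-1})\}$ with $u\in\mathcal W$. Dividing the Fourier coefficients shows that $\|u\|_n\le C\|B\|_n/k$ and $\|u\|_\infty\le C\|B\|_n/\sqrt k$. Summation by parts then gives

$$|\langle G,B\rangle_n|\le C(\sqrt\tau+k^{-1/2})\|G\|_n\|B\|_n .$$

Perturbing the frequencies changes $B_\beta$ by at most $\eta\|\zeta\|\|\beta\|=o(\|B_\beta\|_n)$ on $[0,1]$. So the cosine of the angle between $G$ and $\mathcal W_\zeta$ is at most $1/2$, and their distance is at least $[\tilde g]/2$. For large $C_2$, the oracle therefore rejects on the event $\|W_0\|_n\le2$. This proves part (a).

#### A.2.3. Indistinguishability

Draw $\zeta$ from the standard normal law on $\mathbb R^{\Lambda'}$. We first show that the joint law of the vectors (5) is within $o(1)$, in total variation, of the joint law of

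$$\xi_j^\circ=aB_{Z_j}+a\eta\,O_{\mathrm i\zeta\odot Z_j}+k^{-m}W_j. \tag{6}$$

Put $\tilde Z_j=Z_j+\eta\,\mathcal C(\mathrm i\zeta\odot Z_j)$. Expanding the exponential in (5) gives

$$\xi_j=aB_{\tilde Z_j}+a\eta\,O_{\mathrm i\zeta\odot\tilde Z_j}+k^{-m}W_j+\rho_j .$$

The term $\rho_j$ has two parts. One is the second order Taylor remainder, whose mean square at each design point is at most $Ca^2\eta^4k$. The other is $-a\eta^2O_{\mathrm i\zeta\odot\mathcal C(\mathrm i\zeta\odot Z_j)}$. The Euclidean norm of $O_\beta$ on the design is at most $C\sqrt n\|\beta\|$, and $E\|\zeta\|_\infty^4\le C\log^2n$. Therefore

$$k^m\Big(E\sum_j\|\rho_j\|^2\Big)^{1/2}\le Ck^ma\eta^2\sqrt{snk}\,\log n=\frac{C\log n}{\Gamma}\to0 .$$

By (F3), applied to the $W_j$ given $(Z,\zeta)$, the $\rho_j$ may be deleted.

Given $\zeta$, we have $\tilde Z_j=(I+E)Z_j$ for a real linear map $E$ with $\|E\|_F\le\sqrt2\,\eta\|\zeta\|$. By (F3) again, replacing every $\tilde Z_j$ by $Z_j$ costs at most $C\eta\sqrt{sk}\to0$ on average. This proves the claim about (6).

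Now condition on $Z$ in (6). With probability tending to one, the conclusion of Lemma 10(c) holds and $\max_j\|Z_j\|\le n$. On this event there is $\Delta=\Delta(Z)$ with

$$a\eta\,\mathcal L\Delta=\big(\tfrac{\sqrt s}2\Pi\beta^*,0,\dots,0\big),\qquad \|\Delta\|\le\frac{\sqrt s}{a\eta}\|\beta^*\|_1\max_l\Pi_{ll}^{1/2}\le\frac1\Gamma .$$

Replacing $\zeta$ by $\zeta+\Delta$ changes the law of (6) by at most $1/\Gamma$. It adds to $\xi_j^\circ$ the function

$$\tfrac{\sqrt s}2\,g\,\mathbf 1(j=0)+O_{\beta_j},\qquad\text{where }\Pi\beta_j=0\text{ and }\|\beta_j\|_1\le n^2k^{-m}.$$

By Lemma 10(a), the terms $O_{\beta_j}$ have total Euclidean norm at most $Cn^33^{-R}k^{-m}=o(k^{-m})$. They too may be deleted, by (F3).

Thus the mixtures over $\zeta$ with and without the signal $g$ are within $o(1)$ in total variation. Conditioning on $\|\zeta\|\le2\sqrt k$ changes each by $o(1)$. A test of level $\alpha$ on $\mathcal F$ therefore has average power at most $\alpha+o(1)$, which proves part (c). ∎

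### A.3. Proofs for Section 4

**Proof of Theorem 3.** Condition on $\xi_1,\xi_2$, which fixes $\hat k$. Since $F_{\hat k}$ annihilates constants, under $H_0$ the vectors $F_{\hat k}D$ and $F_{\hat k}\xi_3$ are independent centered Gaussians with the same covariance. The law of $Z=F_{\hat k}D+\mathrm iF_{\hat k}\xi_3$ is thus invariant under multiplication by unit complex numbers. So is the law of $Z^TZ=U+\mathrm iU'$.

If the covariance is zero, the test accepts. Otherwise $Z^TZ\neq0$ almost surely, and its argument is uniform on $(-\pi,\pi]$. The ratio $U/|U'|$ is the cotangent of the absolute argument, which proves both claims. ∎

**Lemma 11.** *Let $\mu\in\mathcal M_A$, $k\in\mathcal K$ and $\tau_k=\|F_k\Sigma F_k^T\|_F$. Then $\tau_k\le C(V_k+n^{-2m})$. For $g\in\mathcal G$ and $15M/k\le w<1/2$,*

$$\|F_k\mathbf g\|\ge c[g]_{[w,1-w]}-Ck^{-m}.$$

**Proof.** We have $0\le H_k\le1$. For $k/n\le|\omega|\le\pi$ we have $Q\le(\pi/b\omega)^2\le1/16$, so $H_k\le2^MQ^{M/2}\le2^{-M}$. Split $\mu$ into three parts.

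- The part on $[0,1)$ contributes trace at most $2v_1$, because a centered sinusoid of frequency $\lambda$ is bounded by $\lambda$ on the window.
- The part on $[k,\pi n]$ contributes trace at most $4^{-M}\sigma^2\le n^{-2m}$.
- Let $\tilde\mu$ be the symmetrization of the part on $[1,k)$. By the usual bound for the Dirichlet kernel, this part has squared Frobenius norm at most
$$\iint\min\{1,\pi^2(\lambda-\lambda')^{-2}\}\,\tilde\mu(d\lambda)\tilde\mu(d\lambda')\le C\sum_{l,l'\le k}\frac{v_lv_{l'}}{(1+|l-l'|)^2}\le CV_k^2 .$$

The Frobenius norm of a covariance matrix is at most its trace, so the first claim follows.

Next, $1-Q\le b^2\omega^2$ and $M\ge m$ give

$$1-H_k\le\min\{1,(2b|\omega|)^M\}\le(\pi b|1-e^{\mathrm i\omega}|)^m .$$

Hence $1-H_k$ is $(1-e^{\mathrm i\omega})^m$ times a trigonometric polynomial bounded by $(\pi b)^m$. The $m$th differences of $\mathbf g$ have Euclidean norm at most $Cn^{1/2-m}$. So filtering changes $\mathbf g/\sqrt n$ on the retained coordinates by at most $C(b/n)^m\le Ck^{-m}$.

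Since $b\le14n/k$, the retained design points span an interval containing $[w,1-w]$. Interpolating by polynomials at consecutive design points gives, for any constant $c'$,

$$\|g-c'\|_{L_2[w,1-w]}\le C\Big\{\frac1n\sum_{i=Mb}^{n-Mb}(g(x_i)-c')^2\Big\}^{1/2}+Cn^{-m}.$$

This proves the second claim. ∎

**Proof of Theorem 4.** Suppose $k_\mu>200M$. For $k<k_\mu$ in $\mathcal K$, we have $V_k\le V_{k_\mu-1}<s(k_\mu-1)^{-2m}$. Lemma 11 therefore gives $\tau_k\le Csk_\mu^{-2m}$. The inner product $\langle F_k\xi_1,F_k\xi_2\rangle$ has second moment $\tau_k^2$, so $k$ fails with probability at most $CK^{-2}(k/k_\mu)^{4m}$. Summing over powers of two shows that, for large $K$, $\hat k\ge k_\mu/2$ with probability at least $1-\alpha/4$.

Let $k'$ be the smallest $k\in\mathcal K$ with $\tau_k>K'sk^{-2m}$, if there is one. By (F1), $k'$ passes with probability at most $C\sqrt{K/K'}$, which is below $\alpha/4$ for large $K'$. Hence, with probability at least $1-\alpha/2$,

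$$\hat k\ge k_\mu/2\qquad\text{and}\qquad\tau_{\hat k}\le Csk_\mu^{-2m}.$$

Condition on such a value of $\hat k$, and put $\theta=\sqrt s\,F_{\hat k}\mathbf g/2$. Then $EU=\|\theta\|^2$ and $EU'=0$. Both variances are at most $4\tau_{\hat k}^2+4\tau_{\hat k}\|\theta\|^2$. By Lemma 11, the separation assumed in (a) makes $\|\theta\|^2$ exceed an arbitrarily large multiple of $sk_\mu^{-2m}$. Chebyshev's inequality gives conditional power at least $1-\alpha/2$, proving (a).

For (b), note that on $[0,2w]$ the function $g$ is within $Cw^m$ in $L_2$ of a polynomial of degree below $m$. The norm of such a polynomial on $[0,w]$ is at most $C$ times its norm on $[w,2w]$. Arguing likewise at the other end gives

$$[g]\le C[g]_{[w,1-w]}+Cw^m .$$

Together with (a), this proves (b) when $k_\mu>200M$. If $k_\mu\le200M$, the claimed bound exceeds one and holds because $[g]\le1$ on $\mathcal G$. ∎

### A.4. Proof of Theorem 6

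#### A.4.1. Upper Bound

The idea is that windows shifted by up to $N$ steps nearly decouple frequency bands of width $1/(N+1)$. Within one band, the filters of length $n$ span a space of numerical dimension of order $r$.

Let $\nu$ be the spectral measure of the errors on the circle. Write $\xi_j(t)=Z_j(e^{\mathrm it\omega})$, where the $Z_j$ are independent linear isometries from $L_2(\nu)$ into complex variables with jointly Gaussian real and imaginary parts.

Put $L=N+2$. Partition the circle into $L$ equal arcs with centers $\omega_a=2\pi a/L$ and indicators $\mathbf 1_a$. On arc $a$ set $u=L(\omega-\omega_a)\in[-\pi,\pi]$.

Let $J=\lceil Cr\rceil$. For $1\le l\le n$, let $h_l$ equal, on each arc, the Taylor polynomial of $e^{\mathrm il\omega}$ in $u$ of degree below $J$. Then

$$|e^{\mathrm il\omega}-h_l|\le(\pi n/L)^J/J!\le2^{-J}\le(n^{3/2}\kappa)^{-1}.$$

Define the Hermitian matrix $\tilde\Sigma$ like $\hat\Sigma$, with $\xi_j(t+l)$ replaced by $Z_j(e^{\mathrm it\omega}h_l)$. The matrix $\hat\Sigma-\tilde\Sigma$ is an average of $q$ independent matrices whose entries have $L_2$ norm at most $C\sigma^22^{-J}$. Note that $\sigma^2\le\kappa\lambda_{\min}(\Sigma)$. By Markov's inequality, with probability at least $1-1/(2n)$,

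$$\|(\hat\Sigma-\Sigma)-(\tilde\Sigma-E\tilde\Sigma)\|_F\le Cn^{3/2}\sigma^22^{-J}q^{-1/2}\le C\lambda_{\min}(\Sigma)q^{-1/2}. \tag{7}$$

For $p\in\mathbb R^n$ let $P=\sum_lp_lh_l$. Then $\|P\|_\nu^2\le4p^T\Sigma p$. Expanding $e^{\mathrm it\omega}$ on each arc gives

$$p^T\tilde\Sigma p=\sum_{a,b}\sum_{\ell,\ell'\ge0}\frac{\mathrm i^{\ell-\ell'}}{\ell!\,\ell'!}\,c_{\ell+\ell'}(a-b)\,\frac1q\sum_jZ_j(u^\ell P\mathbf 1_a)\overline{Z_j(u^{\ell'}P\mathbf 1_b)}, \tag{8}$$

where $c_\ell(a)=\sum_tw_t(t/L)^\ell e^{\mathrm it\omega_a}$.

The parabola defining $w_t$ vanishes at $t=-1$ and $t=N+1$. Hence the sequence $w_t(t/L)^\ell$, extended by zero, has absolute second differences summing to at most $C(1+\ell)^2/L^2$. Two summations by parts yield

$$|c_\ell(a)|\le C(1+\ell)^2(1+|a|)^{-2},$$

where $|a|$ is the distance to zero modulo $L$.

As $p$ varies, the functions $u^\ell P\mathbf 1_a$ and $u^{\ell'}P\mathbf 1_b$ stay in a fixed space of complex dimension at most $2J$. Apply (F2) to the real and imaginary parts of its image under $Z_j$, with $z=C(r+\ell+\ell')$. Take a union bound over $a,b,\ell,\ell'$. With probability at least $1-1/(2n)$, simultaneously for all $p$, each average over $j$ in (8) differs from its mean by at most

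$$C(1+\ell+\ell')\,\pi^{\ell+\ell'}\sqrt{r/q}\;\|P\mathbf 1_a\|_\nu\|P\mathbf 1_b\|_\nu .$$

The sums over $\ell,\ell'$ converge because of the factorials. Therefore

$$|p^T(\tilde\Sigma-E\tilde\Sigma)p|\le C\sqrt{r/q}\sum_{a,b}\frac{\|P\mathbf 1_a\|_\nu\|P\mathbf 1_b\|_\nu}{(1+|a-b|)^2}\le C\sqrt{r/q}\;p^T\Sigma p .$$

Together with (7), this proves (a). ∎

#### A.4.2. Lower Bound

Let $\epsilon>0$ be small. For the term $\log n$, use the covariances

$$\mathbf 1(i=i')+(2\epsilon/n)\cos\{2\pi l(x_i-x_{i'})\},\qquad 1\le l<n/2 .$$

On the first $n$ points they equal $I$ plus $\epsilon$ times mutually orthogonal projections. On all $n+N$ points they are within $4\epsilon$ of $I$ in Frobenius norm. Fano's inequality and (F3) give the bound $c\min\{1,\sqrt{\log n/q}\}$.

Now take $k,\Lambda,\Lambda'$ as in Section A.2. It remains to prove the bound $c\min\{1,\sqrt{k/q}\}$ when $k\ge\log n$. Put $\eta=\epsilon/\sqrt n$. For $\zeta\in\{-1,1\}^{\Lambda'}$, extended by zero, let $X_\zeta$ have as columns the real and imaginary parts of $e_l(x)e^{\mathrm i\eta\zeta_lx}$, $l\in\Lambda$, evaluated on the design. Let $X_0$ be the same matrix with $\zeta=0$. Put $\Sigma_\zeta=I+X_\zeta X_\zeta^T$ and $E_\zeta=X_\zeta-X_0$. These covariances are stationary, with condition number at most $n^2$ on the first $n$ points. We use the identity

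$$\sum_{i=1}^nx_ie_j(x_i)=(1-e^{-2\pi\mathrm ij/n})^{-1},\qquad j\not\equiv0\pmod n. \tag{9}$$

*Information.* Write $x=S(x)+T(x)$, where $S$ collects the frequencies $|j|\le k$ in the discrete Fourier expansion of $(x_i)_{i\le n}$. By (9) and $T(x+1)=T(x)+1$,

$$\sum_{i\le n+N}T(x_i)^2\le C(n/k+N)\le Cn/k .$$

A nonzero column of $E_\zeta$ is the real or imaginary part of $\mathrm i\eta\zeta_l(Se_l+Te_l)+O(\eta^2)$, with $l\in\Lambda'$. The function $Se_l$ has frequencies in $\Lambda$ and coefficient norm at most one. Both $\Sigma_0^{-1/2}X_0$ and $\Sigma_0^{-1/2}$ are contractions, so

$$\|\Sigma_0^{-1/2}E_\zeta\|_F^2\le Ck(\eta^2n/k+\eta^4n)\le C\epsilon^2 .$$

It follows that $\|\Sigma_0^{-1/2}\Sigma_\zeta\Sigma_0^{-1/2}-I\|_F\le C\epsilon$, on either $n$ or $n+N$ points. By (F3), the divergence of the sample from its law under $\Sigma_0$ is at most $Cq\epsilon^2$.

*Separation.* Restrict to the first $n$ points. Let $p$ be the unit vector proportional to $\sum_{|j|<k}e_j$. Then $X_0^Tp=0$ and $\Sigma_0p=p$. For $l\in\Lambda'$, the two entries of $X_\zeta^Tp$ indexed by $l$ are the real and imaginary parts of

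$$\frac{\mathrm i\eta\zeta_l}{\sqrt{n(2k-1)}}\sum_{|j|<k}(1-e^{-2\pi\mathrm i(l+j)/n})^{-1}+O(\epsilon^2/\sqrt n).$$

Every summand has negative imaginary part of order $n/k$, so the first term has modulus of order $\epsilon/\sqrt k$. If $\zeta$ and $\zeta'$ differ in at least $k/8$ places, then $y=(X_\zeta-X_{\zeta'})^Tp$ has norm at least $c\epsilon$. Moreover,

$$(\Sigma_\zeta-\Sigma_{\zeta'})p=X_0y+E_\zeta X_\zeta^Tp-E_{\zeta'}X_{\zeta'}^Tp,\qquad X_0^TX_0=(n/2)I .$$

Consequently $\|\Sigma_0^{-1/2}(\Sigma_\zeta-\Sigma_{\zeta'})\Sigma_0^{-1/2}\|\ge c\epsilon-C\epsilon^2$. Since both matrices lie between $\Sigma_0/2$ and $2\Sigma_0$, no estimate has relative error below $c\epsilon$ for both.

The Varshamov–Gilbert bound supplies $e^{ck}$ such sign vectors. Fano's inequality with $\epsilon=c\min\{1,\sqrt{k/q}\}$ completes the proof. ∎

### A.5. Proofs of Lemma 7 and Theorem 8

**Proof of Lemma 7.** After a linear change of coordinates, $S=I$ and $\Sigma\preceq I/2$ is diagonal. Let $c_\gamma$, $\gamma\in\mathbb N_0^n$, be the coefficients of $\phi(\theta+\cdot)$ in the orthonormal Hermite basis. Then $\sum_\gamma c_\gamma^2\le1$. The Hermite generating function gives

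$$\Phi(\theta+z)=\int\phi(\theta+y)e^{y^Tz-z^Tz/2}\varphi_I(y)\,dy=\sum_\gamma c_\gamma\frac{z^\gamma}{\sqrt{\gamma!}} .$$

Take $z=D-\theta+\mathrm i\xi_1$. Its coordinates are independent circular complex Gaussians with second absolute moment at most one. The monomials $z^\gamma/\sqrt{\gamma!}$ are therefore orthogonal, with norms at most one. Hence $E|\Phi(D+\mathrm i\xi_1)|^2\le1$.

Since $|\varphi_I(u-\mathrm i\xi_1)|=\varphi_I(u)e^{\|\xi_1\|^2/2}$ is integrable, Fubini's theorem applies. A Gaussian integral gives $E\varphi_I(u-\mathrm i\xi_1)=\varphi_{I-\Sigma}(u)$. Thus

$$\Psi(D):=E\{\Phi(D+\mathrm i\xi_1)\mid D\}=\int\phi(y)\varphi_{I-\Sigma}(y-D)\,dy .$$

This lies in $[0,1]$ and has expectation $\Phi(\theta)$.

Given $D$, the $q$ terms defining $\psi$ are independent with mean $\Psi(D)$. Their average is within $q^{-1/2}$ of $\Psi(D)$ in $L_2$. Truncation to $[0,1]$ cannot increase this distance. ∎

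**Proof of Theorem 8.** When the covariance is known, it suffices to consider tests based on $D$. Indeed, set $f(\cdot,0)+f(\cdot,1)=0$ and average any test over the other contrasts. Also, increasing a known covariance in the Loewner order cannot help, since independent noise may be added.

Split the residuals into two sets of size $q=s/2-1$, and compute $\hat\Sigma$ from the first. On $\mathcal M_A^+$ we have $\kappa\le n^{2A+1}$. By Theorem 6, with probability at least $1-1/n$,

$$(1-\varepsilon)\Sigma\preceq\hat\Sigma\preceq(1+\varepsilon)\Sigma .$$

Enumerate the positive definite matrices with rational entries. Let $\hat S$ be the first one lying between $2\hat\Sigma/(1-\varepsilon)$ and $(2+\varepsilon)\hat\Sigma/(1-\varepsilon)$, and accept if there is none. On the event above,

$$2\Sigma\preceq\hat S\preceq(2+6\varepsilon)\Sigma .$$

For (a), choose for each rational $S$ a test $\phi_S$ of level $\alpha$ under covariance $S$, with power within $1/n$ of the maximin value. Apply Lemma 7 to $\phi_{\hat S}$, using the first $n$ coordinates of $D$ and of the second set of residuals. These are independent of $\hat S$, so the lemma holds conditionally on it. Its error $q^{-1/2}$ and the exceptional probability $1/n$ are absorbed in $\delta$.

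For (b), write $d^*(S)$ for the oracle rate under covariance $S$. It is positive, because $cn^{-m}\sin(2\pi nx)$ vanishes on the design. Choose $\phi_S$ with level $\alpha$ and power at least $1-\alpha$ whenever $g\in\mathcal G$ and $[g]\ge(1+\varepsilon)d^*(S)$.

Put $\gamma=2+6\varepsilon$. The class $\mathcal G$ is closed under division by $\sqrt\gamma$, so applying an oracle test to $D/\sqrt\gamma$ shows that

$$d^*(\hat S)\le d^*(\gamma\Sigma)\le\sqrt\gamma\,d^*(\mu).$$

Lemma 7, applied as in (a), completes the proof. ∎

## References

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

G. Blanchard and J.-B. Fermanian. Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. Preprint, 2021.

T. T. Cai, Z. Ren, and H. H. Zhou. Optimal rates of convergence for estimating Toeplitz covariance matrices. *Probability Theory and Related Fields*, 156:101–143, 2013.

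A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

Y. Cho and M. Liu. Effect-wise inference for smoothing spline ANOVA on tensor-product Sobolev space. arXiv:2602.02753, 2026.

D. Degras, Z. Xu, T. Zhang, and W. B. Wu. Testing for parallelism among trends in multiple time series. *IEEE Transactions on Signal Processing*, 60:1087–1097, 2012.

Y. C. Eldar, J. Li, C. Musco, and C. Musco. Sample efficient Toeplitz covariance estimation. In *ACM-SIAM Symposium on Discrete Algorithms*, 2020.

J. Fan and S.-K. Lin. Test of significance when data are curves. *Journal of the American Statistical Association*, 93:1007–1021, 1998.

E. J. Hannan. Regression for time series. In M. Rosenblatt, editor, *Time Series Analysis*. Wiley, 1963.

J. F. Kaiser and R. W. Hamming. Sharpening the response of a symmetric nonrecursive filter by multiple use of the same filter. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 25:415–422, 1977.

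B. Laurent, J.-M. Loubes, and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics*, 6:91–122, 2012.

J. Läuter. Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. *Biometrics*, 52:964–970, 1996.

B. Mostafaiy and M. A. Dawood. Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307, 2026.

D. Preinerstorfer and B. M. Pötscher. On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32:261–358, 2016.

I. S. Reed, J. D. Mallett, and L. E. Brennan. Rapid convergence rate in adaptive arrays. *IEEE Transactions on Aerospace and Electronic Systems*, 10:853–863, 1974.

T.-J. Shan, M. Wax, and T. Kailath. On spatial smoothing for direction-of-arrival estimation of coherent signals. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 33:806–811, 1985.

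L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18:4335–4358, 1989.

L. A. Stefanski and J. R. Cook. Simulation-extrapolation: the measurement error jackknife. *Journal of the American Statistical Association*, 90:1247–1256, 1995.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Xing, M. Liu, P. Ma, and W. Zhong. Minimax nonparametric parallelism test. *Journal of Machine Learning Research*, 21:1–47, 2020.
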